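# Zeros of the moments of the characteristic polynomial in the gaussian β-ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-th moment of the characteristic polynomial of an $n\times n$ gaussian random matrix is a polynomial of degree $mn$. For every fixed $\beta>0$, when $n\to\infty$ and $m/n$ has a finite positive limit, all but $o(mn)$ of its zeros are shown to be simple and to lie on an explicit curved $n\times m$ lattice, up to a vanishing fraction of their spacing. Their limiting density in the complex plane follows. For all finite $m$ and $n$, the moment is also shown to be the characteristic polynomial of $\sqrt{\beta/2}\,B+iC$, where $B$ and $C$ are real symmetric matrices independent of $\beta$.

## 1. Introduction

The eigenvalues of an $n\times n$ gaussian random matrix have a joint density proportional to

$$|\Delta_n(\mathbf y)|^{\beta}\prod_{j=1}^n e^{-y_j^2/2},\qquad \Delta_n(\mathbf y):=\prod_{j<k}(y_k-y_j).\tag{1.1}$$

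The values $\beta=1,2,4$ give the orthogonal, unitary and symplectic ensembles. We allow any $\beta>0$, write $\gamma:=\beta/2$, and consider for positive integers $m$ the average

$$P_{n,m}(x):=\Big\langle\prod_{j=1}^n(x-y_j)^m\Big\rangle .\tag{1.2}$$

Mehta and Normand [1] expressed it by determinants and pfaffians for $\beta=1,2,4$. They conjectured a duality between $(n,m,\gamma)$ and $(m,n,1/\gamma)$, which is now a theorem [2]. They also wondered whether its $mn$ zeros have anything to do with the Riemann zeta function. Our purpose is to locate these zeros.

For $\beta=2$ much is known, because $P_{n,m}$ is then a generalized Hermite polynomial and yields rational solutions of the fourth Painlevé equation. Clarkson [3] observed numerically that its zeros form a deformed rectangular grid. The region which they fill was found by Buckingham [4], and the grid was established by Masoero and Roffelsen [5]; see also Buckingham and Miller [4]. These works rest on Riemann-Hilbert or monodromy problems particular to $\beta=2$.

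For other $\beta$, asymptotic formulas are available when $x$ is real and $m$ is fixed and even [6]. When $x$ is complex and $m$ grows like $n$, equation (1.2) is a partition function with a complex potential, and in the region of the zeros the eigenvalues condense on two arcs. A theta function is then expected [7], and for real potentials it has been obtained rigorously [8]. For complex potentials, the closest result is that of Guionnet, Kozlowski and Little [9], who treat polynomial potentials, a single arc and even integer $\beta$.

To describe the lattice we need one special function. Let $p=(t_1,t_2,l_1,l_2)$ be four positive numbers, and put

$$T:=t_1+t_2,\qquad M:=l_1+l_2,\qquad Q(u):=(u-x)^2-2M-4T+\frac Eu+\frac{M^2}{u^2}.\tag{1.3}$$

The curves issuing from the zeros of $Q$ along which $Q\,du^2<0$ form its critical graph. Measure lengths with $|Q|^{1/2}|du|$. As shown in section 2.1, there is exactly one pair $(x,E)\in\mathbb C^2$ for which $Q$ has four simple zeros $e_1,\dots,e_4$ and the graph consists of:

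- an arc $e_1e_2$ of length $2\pi t_1$ and an arc $e_3e_4$ of length $2\pi t_2$, called the cuts;
- two arcs from $e_2$ to $e_3$ which enclose the origin, of lengths $2\pi l_1$ (with the origin on its right) and $2\pi l_2$;
- two arcs from $e_1$ to infinity in the directions $e^{\pm3\pi i/4}$, and two from $e_4$ in the directions $e^{\pm\pi i/4}$.

We denote this value of $x$ by $X(p)$. Thus $X$ inverts a pair of complete elliptic integrals, and $X(cp)=\sqrt c\,X(p)$ for $c>0$. We shall see that for fixed $T$ and $M$ it maps the rectangle $0<t_1<T$, $0<l_1<M$ diffeomorphically onto an open set $\mathcal D(T,M)$. Whenever the four arguments are positive, put

$$x_{j,k}:=X\Big(\gamma j-\tfrac12,\ \ \gamma(n+1-j)-\tfrac12,\ \ k-\tfrac\gamma2,\ \ m+1-k-\tfrac\gamma2\Big).\tag{1.4}$$

**Theorem 1.** *Fix $\beta>0$, and let $n\to\infty$ with $m/n\to M_0\in(0,\infty)$.*

*(i) For every $\epsilon>0$ there is a sequence $r_n\to0$ such that, for large $n$, the discs*

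$$|x-x_{j,k}|<r_n/\sqrt n,\qquad \epsilon\le j/n\le1-\epsilon,\quad \epsilon\le k/m\le1-\epsilon,$$

*are disjoint and each contains exactly one zero of $P_{n,m}$, which is simple. Neighbouring centres are at a distance of order $1/\sqrt n$.*

*(ii) If $K\subset\mathcal D(\gamma,M_0)$ is compact and $\epsilon$ is small enough, then for large $n$ there is no other zero in $\sqrt n\,K$.*

*(iii) The distribution of all the zeros, divided by $\sqrt n$, tends weakly to the probability measure on $\mathcal D(\gamma,M_0)$ with density*

$$\Big(2\gamma M_0\int_{\mathbb C}\frac{d^2u}{|u^2Q(u)|}\Big)^{-1},\tag{1.5}$$

*where $Q$ belongs to the point $p$ with $T=\gamma$, $M=M_0$ and $X(p)=x$.*

The second result is exact. Let $He_n$ be the monic Hermite polynomial for the weight $e^{-y^2/2}$.

**Theorem 2.** *For all $n,m\ge1$ there are real symmetric $mn\times mn$ matrices $B$ and $C$, with characteristic polynomials $He_n^m$ and $He_m^n$, such that for all $\beta>0$*

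$$P_{n,m}(x)=\det\big(xI-\sqrt\gamma\,B-iC\big).\tag{1.6}$$

*The moment is a polynomial in $\gamma$. When it is continued to $\gamma\le0$, all its zeros lie on the imaginary axis.*

Several ideas in the proofs are borrowed. Changing variables to reach the gaussian ensemble is due to Shcherbina [10] and to Bekerman, Figalli and Guionnet [11]. Evaluating the phase on a steepest descent contour by a gaussian limit is the method of [9]. The differential (1.3) is the one which occurs for $\beta=2$ in [5], where the mapping property of $X$ is proved for $M\le T$. Shifts of parameters by multiples of $1-\gamma$ are familiar in refined partition functions [12]. Theorem 2 uses elementary properties of stable polynomials [13] and the theorem of Helton and Vinnikov [14].

## 2. Calculation of $P_{n,m}(x)$ for large $n$ and $m$

Fix $\gamma>0$ and put $\kappa:=(1-\gamma)/(4\gamma)$. Take a sequence $p_n=(t_1,t_2,l_1,l_2)$ which converges in $(0,\infty)^4$ and satisfies

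$$nT=\gamma(n+1)-1,\qquad nM=m+1-\gamma.\tag{2.1}$$

Suppose that the numbers

$$\alpha_n:=nt_1/\gamma+2\kappa,\qquad \alpha'_n:=nl_1-(1-\gamma)/2\tag{2.2}$$

converge modulo 1 to $\alpha$ and $\alpha'$. Everything below applies equally along subsequences. We write $x=X(p_n)$, and let $\mu$ be the measure $|Q|^{1/2}|du|/2\pi$ on the two cuts. The index $n$ will usually be omitted from such convergent quantities.

**Proposition.** *There are constants $C_n\ne0$ and $\lambda_n=(n/\gamma)\int u\,d\mu-nx+O(1)$ such that, locally uniformly in $z\in\mathbb C$,*

$$C_ne^{-\lambda_nz}P_{n,m}\Big(\sqrt n\,x+\frac z{\sqrt n}\Big)\longrightarrow e^{c_2z^2}\sum_{q\in\mathbb Z-\alpha}\exp\big(-c_0q^2+c_1qz+2\pi i\alpha'q\big),\tag{2.3}$$

*with $\operatorname{Re}c_0>0$ and $c_1\ne0$.*

This is proved in sections 2.1 to 2.5, and Theorem 1 is deduced in section 2.6.

### 2.1 The function $X(p)$

The planar metric graph described in the introduction has one bounded face and four unbounded ones, which we call left, right, top and bottom. Glue a half plane $\operatorname{Re}w>0$ into each unbounded face, and the half cylinder $\{\operatorname{Re}w>0\}/2\pi iM\mathbb Z$ into the bounded one. By the standard theory of quadratic differentials [15], the result is a sphere with two punctures. On it $dw^2$ has simple zeros at the four vertices, a double pole at the end of the cylinder, and a pole of order six at the other puncture.

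There is a unique coordinate $u$ in which these poles are $0$ and $\infty$, $dw^2=Q\,du^2$ with $Q\sim u^2$, and the right face contains the large positive numbers. Conversely, the faces of any differential with the prescribed graph are four half planes and a half cylinder [15]. This gives uniqueness.

Let $Y\sim u$ be the branch of $\sqrt Q$ off the cuts, and put $\phi(u):=\operatorname{Re}\int_{e_4}^uY\,du$. Then $\phi$ vanishes exactly on the graph and changes sign across each arc other than the cuts. It is therefore positive on the left, right and bounded faces, and negative on the top and bottom faces. It follows that $Y\sim-M/u$ at the origin, and that the laplacian of $\phi$ is $-4\pi\mu$ away from the origin. By Liouville's theorem there are constants $x$ and $\phi_0$ with

$$Y(u)=V'(u)-2\int\frac{d\mu(v)}{u-v},\qquad V(u):=\tfrac12(u-x)^2-M\log u,\tag{2.1.1}$$

$$\operatorname{Re}V(u)-2\int\log|u-v|\,d\mu(v)=\phi(u)+\phi_0.\tag{2.1.2}$$

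Expanding $Y^2$ at $0$ and $\infty$ shows that $Q$ has the form (1.3), with

$$E=2x(M+2T)-4\int u\,d\mu .\tag{2.1.3}$$

We next examine the dependence on $p$. On the torus $Y^2=Q$, the cycles around the arcs of lengths $2\pi t_1$ and $2\pi l_1$ form a basis. The periods of $Y\,du$ on them are $\pm4\pi it_1$ and $\pm4\pi il_1$. This defines $t_1$ and $l_1$ as holomorphic functions of nearby $(x,E,T,M)$.

Let $\Omega_1,\Omega_2$ be the periods of the holomorphic differential $du/(uY)$ on the same cycles. At fixed $T$ and $M$, the variation $\delta Y\,du$ has no residues. Its only poles are the two points at infinity, where it behaves as $\mp\delta x\,du$. With suitable orientations of the cycles, Riemann's bilinear relation gives

$$\delta x=\Omega_2\,\delta t_1+\Omega_1\,\delta l_1.\tag{2.1.4}$$

If $\delta t_1=\delta l_1=0$, then $\delta x=0$. The differential $\delta Y\,du=\delta E\,du/(2uY)$ then has zero periods, so $\delta E=0$ too. Hence $(t_1,l_1,T,M)$ are local holomorphic coordinates.

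For real values of these coordinates near $p$, the integrals of $Y\,du$ along the four finite arcs remain imaginary, so these arcs persist as arcs of the critical graph. The arcs ending at the pole of order six persist under any small perturbation. By uniqueness, the perturbed differential is the one constructed above, and $X$ is real analytic.

Since $\Omega_1/\Omega_2$ is not real, $(t_1,l_1)\mapsto X$ is a local diffeomorphism. Its jacobian is the area of the torus,

$$|\operatorname{Im}\overline{\Omega}_1\Omega_2|=2\int_{\mathbb C}\frac{d^2u}{|u^2Q(u)|}.\tag{2.1.5}$$

That this map is one-to-one will be shown in section 2.6.

### 2.2 The contour of integration

For $h=1,2$, the differential $(s^2-4t_h)\,ds^2$ also has two simple zeros joined by an arc of length $2\pi t_h$, namely $I_h:=[-2\sqrt{t_h},2\sqrt{t_h}]$. Neighbourhoods of $I_h$ and of the $h$-th cut are therefore isometric. This gives a one-to-one holomorphic map $\zeta_h$ near $I_h$, depending continuously on $p$, with

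$$Q(\zeta_h(s))\,\zeta_h'(s)^2=s^2-4t_h.\tag{2.2.1}$$

We choose it to send the left end of $I_h$ to $e_{2h-1}$. It carries the semicircle measure $\sigma_{t_h}$ to $\mu$, where

$$d\sigma_t(s):=\frac1{2\pi}\sqrt{4t-s^2}\,ds$$

has mass $t$. The real points just beyond the ends of $I_h$ are sent into faces where $\phi>0$.

Fix closed intervals $J_h$ slightly larger than the limits of the $I_h$. Complete the arcs $\zeta_1(J_1)$ and $\zeta_2(J_2)$ to a smooth simple curve $\Gamma$, by adding:

- an arc in the left face and an arc in the right face, both eventually real;
- a middle arc in the bounded face, which avoids $0$ and is homotopic in the half cylinder to the arc of length $2\pi l_1$.

On $\Gamma$ one has $\phi>0$ except on the cuts. We choose the curves to converge smoothly as $n\to\infty$ and to be real outside a fixed disc.

For $u$ preceding $v$ on $\Gamma$, let $\operatorname{Lg}(u,v)=\operatorname{Lg}(v,u)$ be the continuous determination of $\log(v-u)$ which is real near $+\infty$. Take $\log u$ continuous along $\Gamma$. Setting $y_j=\sqrt n\,(x-u_j)+z/\sqrt n$ in (1.2) shows that $P_{n,m}(\sqrt n\,x+z/\sqrt n)$ is a positive constant times $e^{-z^2/2}Z$, where

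$$Z:=\frac1{n!}\int_{\Gamma^n}\exp\Big(2\gamma\sum_{i<j}\operatorname{Lg}(u_i,u_j)\Big)\prod_{j=1}^nu_j^m\,e^{-n(u_j-x)^2/2+z(u_j-x)}\,du_j.\tag{2.2.2}$$

The replacement of $\mathbb R$ by $\Gamma$ is legitimate for every $\gamma>0$. To see this, join them by a compactly supported smooth isotopy $u=g_\theta(\tau)$ of simple curves. Integrate over $\tau_1<\dots<\tau_n$, and call the integrand $F$. It is locally holomorphic, so

$$\partial_\theta\Big[F\prod_ig_\theta'(\tau_i)\Big]=\sum_j\partial_{\tau_j}\Big[F\,\partial_\theta g_\theta(\tau_j)\prod_{i\ne j}g_\theta'(\tau_i)\Big].$$

The singularities $|\tau_i-\tau_j|^{2\gamma-1}$ are integrable, and $F$ vanishes on the boundary of the ordered region. The integral is therefore independent of $\theta$.

**Lemma 1.** *Let $z$ stay bounded, and give $\Gamma^n$ the probability measure proportional to the absolute value of the integrand in (2.2.2). Then $n^{-1}\sum\delta_{u_j}$ tends weakly, in probability, to the limit of $\mu/\gamma$. With probability tending to one, all the $u_j$ lie in $\zeta_1(J_1)\cup\zeta_2(J_2)$.*

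*Proof.* Consider the energy of probability measures on the limiting curve, with kernel

$$-\gamma\log|u-v|+\tfrac12\operatorname{Re}V(u)+\tfrac12\operatorname{Re}V(v).$$

In the limit $T=\gamma$. Equation (2.1.2) and the sign of $\phi$ are then the variational conditions which make $\mu/\gamma$ the unique minimizer.

The first assertion is now the usual law of large numbers for a log-gas ([16], section 2.6). One bounds the normalization from below by Jensen's inequality, and the density from above by truncating the kernel. The same bounds show that $n^{-1}\sum|u_j|^2$ stays below a constant with probability tending to one. The dependence of the data on $n$ is harmless: in a common parametrization of the curves it changes the kernel by $o(1)(1+|u|+|v|)$.

For the second assertion, condition on $n-1$ of the variables, with empirical measure close to $\mu/\gamma$ and bounded second moment. The remaining variable has a density proportional to

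$$|u|^{\gamma-1}|e^{zu}|\exp\Big(2\gamma\sum_j\log|u-u_j|-n\operatorname{Re}V(u)\Big).$$

On bounded sets this is at most $e^{-n(\phi(u)+\phi_0-o(1))}$, as one sees by truncating the logarithm. Far away it is at most $e^{-nu^2/4}$. Its integral is at least $e^{-n(\phi_0+o(1))}$, by Jensen's inequality with respect to $\mu/T$, which has a bounded density and a continuous potential. So this variable lies outside the two arcs with conditional probability at most $e^{-cn}$. A union bound over the $n$ variables ends the proof. ∎

### 2.3 $Z$ as a sum of averages over two gaussian ensembles

Let $J$ be the disjoint union of $J_1$ and $J_2$, and let $\zeta=\zeta_h$ on $J_h$. Define a symmetric analytic kernel on $J\times J$ by

$$L(s,s'):=\operatorname{Lg}(\zeta(s),\zeta(s'))-\begin{cases}\log|s-s'|&\text{if }s,s'\text{ lie in the same }J_h,\\ 0&\text{otherwise.}\end{cases}\tag{2.3.1}$$

On the diagonal, $L(s,s)=\log\zeta'(s)$. For measures we write $\xi(f)=\int f\,d\xi$, and use $L(s,\xi)$ and $L(\xi,\xi)$ in the same way. Let $\sigma$ equal $\sigma_{t_h}$ on $J_h$, and let $e$ be the sum of the unit masses at the four ends of $I_1$ and $I_2$.

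The calculation rests on two identities. For $s\in J_h$,

$$V(\zeta(s))-2L(s,\sigma)-\tfrac12s^2=v_h,\tag{2.3.2}$$

$$\tfrac12L(s,e)+L(s,s)-\log\zeta(s)=d_h,\tag{2.3.3}$$

where the constants satisfy

$$v_2-v_1=\ell(t_1)-\ell(t_2)+2\pi il_1,\qquad d_2-d_1=\pi i,\qquad \ell(t):=t-t\log t.\tag{2.3.4}$$

To prove (2.3.2), consider on $\Gamma$ the continuous function

$$\Phi(u):=V(u)-2\int\operatorname{Lg}(u,v)\,d\mu(v).$$

By (2.1.1), its derivative is $Y$ off the cuts. On the cuts it is the mean of the two boundary values of $Y$, which is zero. On $I_h$ one also has

$$\tfrac12s^2-2\int\log|s-s'|\,d\sigma_{t_h}(s')=\ell(t_h).$$

So the left side of (2.3.2) equals the constant $\Phi-\ell(t_h)$ on $I_h$, and by analyticity on $J_h$. Moreover, $\Phi(e_3)-\Phi(e_2)$ is the integral of $Y\,du$ along the arc of length $2\pi l_1$. This is $+2\pi il_1$, because $\phi>0$ on the right of that arc. The value of $v_2-v_1$ follows.

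To prove (2.3.3), exponentiate twice its left side. Since $u^2Q(u)=\prod_i(u-e_i)$, the result is $Q(\zeta)\zeta'^2/(s^2-4t_h)=1$. So the left side is a constant $d_h\in\pi i\mathbb Z$.

Between the cuts, $\frac12\sum_i\operatorname{Lg}(u,e_i)-\log u$ is a continuous logarithm of $\pm Y$. Therefore $\operatorname{Im}(d_2-d_1)$ is the total turning of the tangent to $\Gamma$ from $e_2$ to $e_3$, measured in the coordinate $w=\int_{e_2}^u Y\,du$. In this coordinate we have a simple arc in $\operatorname{Re}w>0$, which leaves $0$ in the direction $+1$ and reaches $2\pi il_1$ in the direction $-1$. It turns by $\pi$, and (2.3.4) is proved.

Now take the part $Z_q$ of $Z$ in which $n_1$ variables lie in $\zeta_1(J_1)$ and the other $n_2=n-n_1$ lie in $\zeta_2(J_2)$. Here $q:=n_1-\alpha_n$. Put $u_j=\zeta(s_j)$, and write

$$\sum_j\delta_{s_j}=\xi_0+\xi,\qquad \xi_0:=\frac n\gamma\sigma+\kappa e.\tag{2.3.5}$$

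By (2.1), the measure $\xi$ has mass $q$ on $J_1$ and $-q$ on $J_2$.

Since $u^m=e^{nM\log u}u^{\gamma-1}$, the integrand is the product of two gaussian weights $|\Delta_{n_h}|^{2\gamma}e^{-n\sum s_j^2/2}$ and the exponential of

$$\gamma L(\xi_0+\xi,\xi_0+\xi)+(\xi_0+\xi)(G),$$

where

$$G(s):=(1-\gamma)\big[L(s,s)-\log\zeta(s)\big]-n\big[V(\zeta(s))-\tfrac12s^2\big]+z(\zeta(s)-x).$$

By the two identities, the coefficient of the term linear in $\xi$ is

$$2\gamma L(s,\xi_0)+G(s)=-nv_h+(1-\gamma)d_h+z(\zeta(s)-x).\tag{2.3.6}$$

For $z=0$ it is constant on each interval. This cancellation is the purpose of the shifts in (2.1).

It remains to normalize the gaussian weights. Let

$$N_k:=\frac1{k!}\int_{\mathbb R^k}|\Delta_k(\mathbf s)|^{2\gamma}e^{-n\sum s_j^2/2}\,d\mathbf s.$$

Selberg's integral ([1], equation (3.28)) gives

$$N_{k+1}/N_k=\sqrt{2\pi}\,n^{-1/2-\gamma k}\,\Gamma(\gamma k+\gamma)/\Gamma(\gamma),$$

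where $\Gamma(\cdot)$ is Euler's function. For $k=nt/\gamma+2\kappa+q$ one has $\gamma k+\gamma=nt+\gamma(q+\frac12)+\frac12$. If $|q|/n$ is small, Stirling's formula turns the ratio into

$$\frac{2\pi n^{\gamma-1}}{\Gamma(\gamma)}\exp\Big(-n\ell(t)+\gamma(q+\tfrac12)\log t+O\Big(\frac{1+q^2}n\Big)\Big).$$

Hence, up to a factor independent of $q$, the product $N_{n_1}N_{n_2}$ equals

$$(t_1t_2)^{\gamma q^2/2}\exp\Big(-nq\,[\ell(t_1)-\ell(t_2)]+O\Big(\frac{1+|q|^3}n\Big)\Big).$$

The terms in $\ell$ cancel against those from (2.3.4) and (2.3.6). With $\lambda_n:=\xi_0(\zeta)-nx$ we obtain

$$Z_q=C_n'\,e^{\lambda_nz}\,e^{2\pi i\alpha_n'q+O((1+|q|^3)/n)}\ \mathbb E_q\big[W\,\mathbf 1_{\text{all }s_j\in J}\big],\tag{2.3.7}$$

$$W:=(t_1t_2)^{\gamma q^2/2}\exp\big(\gamma L(\xi,\xi)+z\,\xi(\zeta)\big).\tag{2.3.8}$$

Here $C_n'\neq0$ depends neither on $q$ nor on $z$, and $\mathbb E_q$ is the average over two independent gaussian ensembles of sizes $n_1$ and $n_2$.

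### 2.4 Linear statistics of one gaussian ensemble

Take $k$ real variables with the weight $|\Delta_k|^{2\gamma}e^{-\gamma k\sum s_j^2/2}$, and put $\eta_k:=\sum\delta_{s_j}-k\sigma_1$. With $s=2\cos\theta$, $0<\theta<\pi$, introduce the measures

$$\omega:=d\theta/\pi,\qquad \psi_\nu:=\sqrt{\nu/\gamma}\,\cos\nu\theta\ d\theta/\pi\qquad(\nu\ge1).\tag{2.4.1}$$

We use Johansson's theorem [17] in the following form. There is an integer $r$ such that, if the real function $f$ and its first $r$ derivatives are bounded and continuous, then $\eta_k(f)$ tends in law to a gaussian variable with

$$\text{mean}=\kappa\big(f(2)+f(-2)\big)-2\kappa\,\omega(f),\qquad \text{variance}=S(f):=\sum_\nu\psi_\nu(f)^2.\tag{2.4.2}$$

Write $\|f\|_r$ for the $C^r$ norm.

**Lemma 2.** *(a) One has $\log\mathbb E\,e^{\eta_k(f)}\le c\,(\|f\|_r+\|f\|_r^2)$, with $c$ independent of $k$ and $f$.*

*(b) If $f$ is smooth with compact support, $R\to\infty$ and $R/k\to0$, then $R^{-2}\log\mathbb E\,e^{R\eta_k(f)}\to S(f)/2$.*

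*Proof.* (a) On the convex set $s_1<\dots<s_k$, the weight is a gaussian times a log-concave function. Gaussian concentration [18] therefore gives

$$\log\mathbb E\,e^{\eta_k(f)}\le\mathbb E\,\eta_k(f)+\|f'\|_\infty^2/(2\gamma).$$

Concentration about the mean and convergence in law imply that $\mathbb E\,\eta_k(f)$ is bounded in $k$ for each $f$. By the uniform boundedness principle, it is $O(\|f\|_r)$.

(b) By Tricomi's inversion formula ([11], lemma 3.2), there is a smooth function $g$ on $\mathbb R$ with

$$f(s)=\text{const}+s\,g(s)-2\int K(s,s')\,d\sigma_1(s'),\qquad K(s,s'):=\frac{g(s)-g(s')}{s-s'}.$$

Solving this equation for $g(s)$ at large $|s|$ shows that $g$ is analytic at infinity. All its derivatives are thus integrable.

Let $\mathbb E^\tau$ be the average with the extra weight $e^{\tau\eta_k(f)}$. Integration by parts against $\sum g(s_j)\partial_{s_j}$ gives

$$\gamma\,\mathbb E^\tau\eta_k(f)=(1-\gamma)\sigma_1(g')+\tau\sigma_1(f'g)+\frac1k\mathbb E^\tau\big[\gamma K(\eta_k,\eta_k)+(1-\gamma)\eta_k(g')+\tau\eta_k(f'g)\big].\tag{2.4.3}$$

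For $\|\varphi\|_r\le1$ and small $\delta>0$, part (a) and the inequalities of Jensen and Schwarz give

$$\exp\big(\delta\,\mathbb E^\tau\eta_k(\varphi)^2\big)\le\frac{\big(\mathbb E\,e^{2\delta\eta_k(\varphi)^2}\ \mathbb E\,e^{2\tau\eta_k(f)}\big)^{1/2}}{\mathbb E\,e^{\tau\eta_k(f)}}\le e^{O(1+\tau^2)}.$$

So $\mathbb E^\tau|\eta_k(\varphi)|^2=O(1+\tau^2)\|\varphi\|_r^2$ for every $\varphi$. Write $K(s,s')=\int_0^1g'(as+(1-a)s')\,da$, and insert the Fourier transform of $g'$, which decreases rapidly. This shows that the last average in (2.4.3) is $O(1+\tau^2)$.

Integrating in $\tau$, we find

$$\log\mathbb E\,e^{\tau\eta_k(f)}=A_1\tau+A_2\tau^2+O\big((1+|\tau|^3)/k\big)$$

with constants $A_1,A_2$. Fixing $\tau$ identifies $A_2=S(f)/2$. Taking $\tau=R$ proves (b). ∎

By (a) and Hölder's inequality, both (2.4.2) and (b) remain true when $f$ is replaced by a sequence tending to $f$ in $C^r$.

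### 2.5 Summation over $q$

Let $J'$ be a bounded open neighbourhood of $J$ in the two copies of $\mathbb R$. Extend $L$ and $\zeta$ to smooth functions with compact support in $J'\times J'$ and $J'$, converging smoothly with $n$. Regard $\xi$ as an element of the dual $\mathcal H$ of the Sobolev space $H_0^{r+3}(J')$, with norm $\|\cdot\|$. Then $W$ is a continuous function of $\xi$, and $|q|=O(\|\xi\|)$ when all the $s_j$ lie in $J$.

Rescale the measures (2.4.1) to the intervals $I_h$. This gives arcsine measures $\omega_1,\omega_2$, and a family which we still call $\psi_\nu$, with $\nu$ now running over both intervals. Since $\partial_t\sigma_t$ is the arcsine measure, the $h$-th component of $\xi$ is

$$\eta^{(h)}+(\pm q+2\kappa)\,\omega_h-\kappa e|_{J_h}+O\big((1+q^2)/n\big).\tag{2.5.1}$$

Here $\eta^{(h)}$ is $\eta_{n_h}$ dilated by $\sqrt{\gamma n_h/n}$, and the upper sign belongs to $h=1$.

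Apply Lemma 2(a) to Fourier modes and use Jensen's inequality. For small $\delta>0$ this bounds $\mathbb E\exp(\delta\|\eta^{(h)}\|_*^2)$ uniformly, where $\|\cdot\|_*$ is the norm dual to $H_0^{r+2}(J')$. Balls for this norm are compact in $\mathcal H$. So $\eta^{(h)}$ is tight, and $\eta^{(h)}/R$ is exponentially tight at speed $R^2$.

**Bounded $q$.** The mean in (2.4.2) cancels the terms in $\kappa$ in (2.5.1). Hence, when $q$ converges, $\xi$ tends in law in $\mathcal H$ to $\chi(q,\mathbf g)$, where

$$\chi(q,\mathbf g):=q(\omega_1-\omega_2)+\sum_\nu g_\nu\psi_\nu\tag{2.5.2}$$

and the $g_\nu$ are independent standard gaussian variables. The extreme eigenvalues converge to the ends of the semicircles, so the indicator in (2.3.7) tends to one in probability.

**The energy.** For the limiting data, define

$$\mathcal E(\chi):=\iint\operatorname{Lg}(\zeta(s),\zeta(s'))\,d\chi(s)\,d\chi(s').$$

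On $I_h$ one has $\log|s-s'|=\frac12\log t_h-\sum_\nu\frac2\nu\cos\nu\theta\cos\nu\theta'$. For $\chi=\chi(q,\mathbf g)$ with finitely many non-zero $g_\nu$, this gives

$$\gamma\,\mathcal E(\chi)=\tfrac12\gamma q^2\log(t_1t_2)-\tfrac12\sum_\nu g_\nu^2+\gamma L(\chi,\chi).\tag{2.5.3}$$

The right side extends $\mathcal E$ to $\mathbf g\in\ell^2$.

If $\chi$ is real, its image in the plane has total mass zero. Let $U$ be the logarithmic potential of this image. Then $-\operatorname{Re}\mathcal E(\chi)=\frac1{2\pi}\int|\nabla U|^2$. Also $|\chi(f)|=\frac1{2\pi}|\int\nabla\tilde f\cdot\nabla U|$ for any compactly supported $C^1$ extension $\tilde f$ of $f\circ\zeta^{-1}$. By the Schwarz inequality there is $c>0$ such that

$$\gamma\operatorname{Re}\mathcal E(\chi)\le-2c\,\|\chi\|^2\qquad\text{for real }q\text{ and real }\mathbf g\in\ell^2.\tag{2.5.4}$$

**Large $\xi$.** We claim that if $R\to\infty$ and $R/n\to0$, then for large $n$

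$$\sum_q\mathbb E_q\big[\,|W|\,;\ \text{all }s_j\in J,\ R\le\|\xi\|\le2R\,\big]\le e^{-cR^2}.\tag{2.5.5}$$

There are $O(R)$ terms, so it suffices to bound the largest. Along a subsequence, its index satisfies $q/R\to\bar q$.

Lemma 2(b), equation (2.5.1) and exponential tightness give the large deviation upper bound for $\xi/R$ in $\mathcal H$, at speed $R^2$ ([19], theorem 4.5.3 and lemma 1.2.18). The rate function is the Legendre transform of

$$f\mapsto\bar q\,(\omega_1-\omega_2)(f)+\tfrac12\sum_\nu\psi_\nu(f)^2.$$

It equals $\frac12\sum g_\nu^2$ at $\chi(\bar q,\mathbf g)$ with $\mathbf g\in\ell^2$, and is infinite elsewhere.

On the closed shell $1\le\|\chi\|\le2$, the function $R^{-2}\log|W(R\chi)|$ tends uniformly to the bounded continuous function $\frac12\gamma\bar q^2\log(t_1t_2)+\gamma\operatorname{Re}L(\chi,\chi)$. Varadhan's upper bound, with (2.5.3) and (2.5.4), now bounds the term by $e^{-(2c-o(1))R^2}$. This proves (2.5.5). The error factor in (2.3.7) is $e^{o(R^2)}$ on the shell, so it may be included in the bound.

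**The limit.** By Lemma 1, there is a sequence $\delta_n\to0$ such that the set

$$\{\text{all }s_j\in J,\ \|\xi\|\le\delta_nn\}$$

carries all but a vanishing fraction of the integral of the absolute value in (2.2.2). Since (2.5.5) holds along every admissible sequence, there is $R_0$ such that it holds for all $R_0\le R\le\delta_nn$ and all large $n$.

Sum over dyadic shells, after dividing by $C_n'e^{\lambda_nz}$. The integral of the absolute value is then bounded, and the contribution of large $\|\xi\|$ is uniformly small. We may therefore pass to the limit in the sum of the terms (2.3.7). The integer part of $\alpha'_n$ contributes only a phase independent of $q$. Apart from this phase, the limit is the absolutely convergent series

$$\sum_{q\in\mathbb Z-\alpha}e^{2\pi i\alpha'q}\ \mathbb E\,W(\chi(q,\mathbf g)).\tag{2.5.6}$$

The argument allows $z$ to vary along a convergent sequence, so the convergence is locally uniform in $z$.

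It remains to evaluate the gaussian average. The matrix $\mathsf L:=[L(\psi_\nu,\psi_{\nu'})]$ has rapidly decreasing entries, so it is of trace class. By (2.5.3) and (2.5.4), the real part of $I-2\gamma\mathsf L$ is positive definite. Being a compact perturbation of the identity, it is bounded below. The average is thus $\det(I-2\gamma\mathsf L)^{-1/2}\ne0$ times the exponential of the stationary value of

$$\gamma\,\mathcal E(\chi)+z\,\chi(\zeta)$$

over complex $\mathbf g\in\ell^2$, at fixed $q$.

The function $1/(uY)$ is holomorphic off the cuts, behaves as $u^{-2}$ at infinity, and has opposite boundary values on the two sides of each cut. It is therefore the Cauchy transform of a complex measure on the cuts with the following properties:

- its total mass is zero and its first moment is non-zero;
- its $\operatorname{Lg}$-potential is constant on each cut;
- its mass on the first cut is $\pm\Omega_1/2\pi i\ne0$.

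Normalize the last mass to one, and let $\rho$ be the pull-back of this measure by $\zeta$. By (2.2.1), $\rho$ is an analytic function times $d\theta$. So $\rho=\chi(1,\mathbf g)$ for some complex $\mathbf g\in\ell^2$.

Write $\chi=q\rho+\chi'$, where $\chi'$ has mass zero on each interval. The cross term in $\mathcal E$ vanishes, and

$$\gamma\mathcal E(\chi)+z\chi(\zeta)=\gamma\mathcal E(\rho)q^2+\rho(\zeta)qz+\big[\gamma\mathcal E(\chi')+z\chi'(\zeta)\big].$$

The stationary value of the bracket is a constant times $z^2$. This gives (2.3), with $c_0=-\gamma\mathcal E(\rho)$ and $c_1=\rho(\zeta)\ne0$. The absolute convergence of (2.5.6) at $z=0$ forces $\operatorname{Re}c_0>0$. The proposition is proved. ∎

### 2.6 The zeros

The series in (2.3) is a theta function with real characteristics. Its zeros in $z$ are simple, and it vanishes at $z=0$ if and only if

$$\alpha\equiv\alpha'\equiv\tfrac12\pmod 1.\tag{2.6.1}$$

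By (2.2), the equations $\alpha_n=j-\frac12$ and $\alpha_n'=k-\frac12$ mean that

$$nt_1=\gamma j-\tfrac12,\qquad nl_1=k-\tfrac\gamma2.$$

Together with (2.1), they give $\sqrt n\,X(p_n)=x_{j,k}$.

We first show that $X$ is one-to-one on each rectangle. Suppose that $X(p)=X(p')$, with the same $T$ and $M$. Take $\gamma=T$ and $m=\lfloor Mn\rfloor$. By the implicit function theorem there are $p_n\to p$ and $p_n'\to p'$, both satisfying (2.1), with $X(p_n)=X(p_n')$.

Apply the proposition to both sequences along a subsequence, divide the two results, and take the logarithmic derivative in $z$. This shows that $\lambda_n-\lambda_n'$ is bounded. Hence $\int u\,d\mu$ is the same for $p$ and $p'$, and by (2.1.3) so is $Q$. The critical graphs coincide, and $p=p'$.

It follows that the points $x_{j,k}$ in Theorem 1(i) are separated by at least a constant times $1/\sqrt n$, and that neighbours are at a distance of that order.

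*Proof of Theorem 1.* (i) Any sequence of such points has a subsequence to which the proposition applies, with (2.6.1) satisfied. By Hurwitz's theorem, the distance from $x_{j,k}$ to the nearest zero is $o(1/\sqrt n)$, uniformly in $j$ and $k$. Choose $r_n\to0$ so that every disc contains a zero. If along a subsequence some disc contained two zeros, counted with multiplicity, the limit in (2.3) would have a multiple zero at $z=0$. This is impossible.

(ii) Take any sequence of zeros in $\sqrt n\,K$. They can be written as $\sqrt n\,X(p_n)$, where $p_n$ satisfies (2.1) and stays in a compact subset of $(0,\infty)^4$ determined by $K$. Every subsequential limit (2.3) vanishes at $z=0$, so (2.6.1) holds. These zeros are therefore within $o(1/\sqrt n)$ of points $x_{j,k}$ which, for small $\epsilon$, are among those of (i). Since the limiting zero is simple, for large $n$ they are the zeros found in (i).

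(iii) Part (i) accounts for $((1-2\epsilon)^2+o(1))mn$ of the $mn$ zeros, and $\epsilon$ is arbitrary. The limit is thus the image under $X$ of the uniform probability measure on $(0,\gamma)\times(0,M_0)$. Equation (2.1.5) gives its density (1.5). ∎

## 3. $P_{n,m}(x)$ as a determinant of size $mn$

On symmetric polynomials in $y_1,\dots,y_n$, consider the operators

$$D_1:=\sum_j\partial_j^2,\qquad D_2:=\sum_{j<k}\frac{\partial_j-\partial_k}{y_j-y_k}.\tag{3.1}$$

Both lower the degree by two. If $f$ is symmetric and homogeneous of degree $d$, integration by parts against (1.1) gives $\langle(D_1+2\gamma D_2)f\rangle=d\,\langle f\rangle$. By iteration,

$$\langle f\rangle=\big(e^{D_1/2+\gamma D_2}f\big)(0).$$

The two operators commute with simultaneous translations of the variables, and (1.1) is even. Hence $P_{n,m}(x)=F(x,\sqrt\gamma,i)$, where

$$F(x,a,b):=\Big[\exp\big(a^2D_2-\tfrac12b^2D_1\big)(y_1\cdots y_n)^m\Big]_{y_1=\dots=y_n=x}.\tag{3.2}$$

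This is a real homogeneous polynomial of degree $mn$, even in $a$ and in $b$, with $F(1,0,0)=1$.

Call a polynomial stable if it does not vanish when all its variables lie in the open upper half plane. We show that both terms in the exponent of (3.2) generate flows which preserve stability.

**The operator $D_1$.** Let $f$ be stable, and fix all variables but $y_j$ in the upper half plane. Then $\partial_jf/f$ is either identically zero or has negative imaginary part. So $1+c\,\partial_j$ preserves stability for real $c$, and so does $(1-t\partial_j^2/N)^N$ for $t\ge0$. By Hurwitz's theorem the same is true of $e^{-t\partial_j^2}$ and of $e^{-tD_1}$. The limit is not the zero polynomial, because the terms of highest degree are unchanged.

**The operator $D_2$.** This is a derivation, so $e^{tD_2}$ is an automorphism of the algebra of symmetric polynomials. For $g(z):=\prod_j(z-y_j)$ one finds $D_2g=-\frac12g''(z)$. Consequently

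$$\big(e^{tD_2}f\big)(\mathbf y)=f(\mathbf y(t)),\tag{3.3}$$

where $\mathbf y(t)$ denotes the zeros of $e^{-t\partial_z^2/2}g$.

Suppose that all the $y_j$ satisfy $\operatorname{Im}y_j\ge\delta>0$. Apply the preceding paragraph in one variable, to the half plane $\operatorname{Im}z<\delta$. It shows that $\operatorname{Im}y_j(t)\ge\delta$ for $t\ge0$. Thus $e^{tD_2}$ also preserves stability.

Now apply the Lie product formula on the finite dimensional space of symmetric polynomials of degree at most $mn$, and use Hurwitz's theorem once more. For real $a$ and $b$, the polynomial inside the brackets of (3.2) is stable. Therefore $F(\cdot,a,b)$ has no zeros in the upper half plane. Being real, it has only real zeros.

The theorem of Helton and Vinnikov [14] states the following. Let $F(x,a,b)$ be a real homogeneous polynomial of degree $N$ with $F(1,0,0)=1$, having only real zeros in $x$ for all real $a$ and $b$. Then there are real symmetric $N\times N$ matrices $B$ and $C$ with

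$$F(x,a,b)=\det(xI-aB-bC).\tag{3.4}$$

Setting $a=\sqrt\gamma$ and $b=i$ gives (1.6). Equation (3.3) gives $F(x,1,0)=He_n(x)^m$, and directly $F(x,0,1)=He_m(x)^n$. For $\gamma\le0$, the matrix $\sqrt\gamma\,B+iC$ is $i$ times a real symmetric matrix. Theorem 2 is proved. ∎

## 4. Special cases

For the three classical ensembles, the first and third arguments of $X$ in (1.4) are

$$\Big(\frac{j-1}2,\ k-\frac14\Big)\ \ (\beta=1),\qquad\Big(j-\frac12,\ k-\frac12\Big)\ \ (\beta=2),\qquad\Big(2j-\frac12,\ k-1\Big)\ \ (\beta=4).\tag{4.1}$$

The middle one is the Bohr-Sommerfeld rule of [5], where it is obtained with the sharper error $O(n^{-3/2})$.

By the homogeneity of $X$, the limiting distribution of the zeros divided by $\sqrt{\gamma n}$ depends only on the limit of $m/(\gamma n)$. It is therefore, for every $\beta$, one of the distributions already met in the unitary ensemble. The local lattice does depend on $\beta$: by (2.1.4), it is generated by $\gamma\Omega_2/\sqrt n$ and $\Omega_1/\sqrt n$.

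For $n=m=2$ one can take in Theorem 2

$$B=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\oplus\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C=\frac12\begin{pmatrix}\sqrt3&1\\1&-\sqrt3\end{pmatrix}\oplus\frac12\begin{pmatrix}-\sqrt3&1\\1&\sqrt3\end{pmatrix}.$$

Equation (1.6) then gives

$$P_{2,2}(x)=x^4+2(1-\gamma)x^2+1+\gamma+\gamma^2,\tag{4.2}$$

in agreement with equation (3.24) of [1]. In the notation (3.2), the duality of [1, 2] exchanges $n$ with $m$ and $a$ with $b$. It thus amounts to exchanging $B$ and $C$.

## 5. Conclusion

For the gaussian weight, any fixed $\beta>0$ and $m$ proportional to $n$, the $m$-th moment of the characteristic polynomial is locally a theta function in the region $\sqrt n\,\mathcal D$, equation (2.3). All but $o(mn)$ of its zeros are simple and approach the points (1.4), and their limiting density is (1.5). They fill a region of the plane in a locally periodic way, so they show neither the alignment nor the spacing statistics expected of the zeros of the zeta function.

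For all finite $m$ and $n$, the moments for all $\beta$ come from one pair of real symmetric matrices, equation (1.6). After continuation to negative $\beta$, the zeros do all lie on a line.

Two points remain open. The remaining $o(mn)$ zeros have not been located individually or shown to be simple. The matrices $B$ and $C$ come from an existence theorem, and we have no closed formula for them for general $m$ and $n$.
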